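\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\fl}[1]{\lfloor #1\rfloor_c}
\newcommand{\cl}[1]{\lceil #1\rceil_c}
\newcommand{\ub}{\bar u}
\newcommand{\tD}{\tilde D}

\title{Heterogeneity in Overprovisioned Live Streaming:\\ A Triple-Logarithmic Curse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a chunk-based live streaming system, the optimal delay $\tD$ of a stream is at least the optimal delay $D$ of a single chunk. For peers with unequal upload bandwidths, Mathieu gave an upper bound on $\tD$ that requires two conditions on the bandwidths and loses a factor of two even when they are all equal.

We determine the worst-case value of $\tD-D$ up to an additive constant. Consider a large number $N$ of fully connected, upload-constrained peers, with arbitrary bandwidths of mean $1$. If several peers may collaborate on a transmission, every feasible stream satisfies $\tD\le D+\ln\ln\ln N+O(1)$. If each transmission has a single sender and each peer has a fixed number $c$ of connections, then $\tD\le D+c\log_{1+c}\ln\ln N+O(1)$ for every fixed stream rate below $1$. Both bounds are attained, up to the $O(1)$ term, by explicit systems. Under the same assumptions, the stream is never more than an additive constant slower than a single chunk in the equivalent homogeneous system. For single-sender systems with no spare bandwidth, we determine $\tD$ within a constant factor, provided the source serves at most half of the peers.
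\end{abstract}

\tableofcontents

\section{Introduction}

A peer-to-peer live streaming system cuts a stream into chunks and uses the upload bandwidth of its $N$ peers to bring each chunk to all of them. A chunk that had the system to itself could be delivered in some optimal time $D$. In a stream, successive chunks compete for the peers, and the best delay that can be guaranteed to all of them is some $\tD\ge D$. This paper is about the cost $\tD-D$ of that competition. Two scenarios show why it depends on the bandwidth distribution.

\paragraph*{Homogeneous} All bandwidths equal the stream rate, and transmissions are one-to-one. The peers are interchangeable, so successive chunks can follow the same optimal tree with the peers permuted. Competition costs nothing~\cite{liu}.

\paragraph*{Graded} The $i$-th best peer has a bandwidth of roughly $\ln N/\ln i$. Every chunk would now like to go through the same few peers and to keep them for a long time. It must either release them early or use slightly slower ones, and both choices cost time.

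\medskip
Mathieu~\cite{mathieu} studied this question for arbitrary bandwidths. Let $s$ be the stream rate, $\ub$ the mean bandwidth and $U_k$ the total bandwidth of the $k$ best peers. Let $c$ be the number of connections of a peer, with $c=0$ standing for the model in which senders collaborate. His main result \cite[Theorems 5 and 6]{mathieu} is that $\tD\le 2E/s$ for every integer $E$ such that the peers of ranks $E,2E,\dots$ can spread a chunk among themselves in time less than $E/s$ and
\[
\ub\ge s\Bigl(1+\frac cE\Bigr)+\frac{E\,U_{E-1}}{N}.
\]
For a homogeneous system with one initial copy, this bound is at least $(2-o(1))D$. If one peer owns half of the bandwidth, the displayed condition fails for all $E\ge2$.

\subsection{Contribution}

We replace the factor $2$ by an additive term, for all bandwidth distributions, and we show that this term is optimal. Put $\lambda=\ln(1+c)/c$ for $c\ge1$ and $\lambda=1$ for $c=0$. Let $n_0$ be the number of copies of each chunk injected by the source, and define
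\begin{equation}\label{eq:B}
B=\min\Bigl\{D+\frac{\ln\ln(3+\ub D)}{\lambda\ub},\ \frac{\ln(N/n_0)}{\lambda\ub}\Bigr\}.
\end{equation}
The second term is a lower bound on the single-chunk delay of the homogeneous system with bandwidth $\ub$. The following results hold for $N$ large enough, with constants that depend only on $c$ in the first two items.
\begin{itemize}
\item If $c=0$, every feasible stream has $\tD\le B+O(1/\ub)$. No overprovisioning is needed (Theorem~\ref{thm:many}).
\item If $c\ge1$ and $\ub>s$, then $\tD\le B+O(1/(\ub-s))$. For every feasible stream with $n_0\le N/2$, we have $\tD=\Theta(D+1/u_*)$, where $u_*$ is the bandwidth of the slowest peer needed to sustain the rate (Theorem~\ref{thm:mono} and Corollary~\ref{cor:mono}).
\item Fix $c$ and the ratio $\ub/s$, with $\ub/s\ge1$ if $c=0$ and $\ub/s>1$ if $c\ge1$. Over all systems of $N$ peers,
\[
\sup\ \ub\,(\tD-D)=\frac1\lambda\ln\ln\ln N+O(1).
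\]
The lower bound comes from a version of the graded scenario (Theorem~\ref{thm:lower} and Corollary~\ref{cor:gap}).
\end{itemize}

The three logarithms can be understood as follows. A diffusion lasts for a time of order $\ln N$. If peers stop working on a chunk $w$ time units after receiving it, the chunk loses a fraction $e^{-\Theta(w)}$ of its growth per time unit, so $w$ should be of order $\ln\ln N$. About $w$ chunks then compete for the peers of any given speed. Each chunk gets a fraction $1/w$ of them, and making up for this factor takes a time $\frac1\lambda\ln w$.

Section~\ref{sec:model} describes the model and Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:single} builds fast single-chunk diffusions in which no peer works for long. Section~\ref{sec:stream} proves the lower and upper bounds for streams, and Section~\ref{sec:conclusion} lists what remains open.

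\section{Model}\label{sec:model}

We use the model of~\cite{mathieu}.

\subsection{Chunks and capacity constraints}

There are $N$ peers, with upload bandwidths $u_1\ge\dots\ge u_N\ge0$ in chunks per time unit, and $u_1>0$. We put $u_r=0$ for $r>N$, $U_k=u_1+\dots+u_k$ and $\ub=U_N/N$. Any peer can send to any other, and downloads are unconstrained. Chunks have size $1$, and a peer must hold a whole chunk before it uploads any of it.

\subsection{Collaborations}

\paragraph{Many-to-one, or $(\infty/1)$} Several holders of a chunk may each supply a part of a new copy, and peer $i$ uploads at total rate at most $u_i$. As in the proof of \cite[Theorem 5]{mathieu}, a sender need not stay until the copy is complete. We let a peer share its bandwidth between destinations. This is only a convenience: between two consecutive changes of rate or completions, it could perform its uploads one after the other. We refer to this model as $c=0$.

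\paragraph{One-to-$c$, or $(1/c)$} Here $c\ge1$ is an integer. Peer $i$ has $c$ connections. On each of them it can send a whole chunk to one receiver, without interruption, in time $c/u_i$.

\medskip
For $z\ge0$ we write $\fl z=c\lfloor z/c\rfloor$ and $\cl z=c\lceil z/c\rceil$ if $c\ge1$, and $\fl z=\cl z=z$ if $c=0$. In all models, a peer of bandwidth $u$ can deliver a quantity $\fl{ut}$ in time $t$. Note that $1/(c+1)\le\lambda\le1$.

\subsection{Single-chunk and stream delays}

The source gives each chunk to $n_0$ peers, $1\le n_0<N$, which the scheme may choose anew for each chunk. The delay $D$ is the least time in which a lone chunk can reach all peers. In a stream of rate $s$, chunk $j=0,1,\dots$ is injected at time $j/s$. The delay $\tD$ is the infimum of the $T$ for which some scheme delivers every chunk to all peers within time $T$ of its injection. The peers must make $N-n_0$ copies of each chunk, so a finite delay requires
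\begin{equation}\label{eq:feasible}
U_N\ge(N-n_0)s .
\end{equation}
We call the stream \emph{feasible} if \eqref{eq:feasible} holds.

The letter $C$ denotes positive constants that depend only on $c$ and may change from line to line. For $N\ge C$,
\begin{equation}\label{eq:Blll}
B\le D+\frac1\ub\Bigl(\frac{\ln\ln\ln N}{\lambda}+C\Bigr).
\end{equation}
This follows from the first term of \eqref{eq:B} if $\lambda\ub D\le\ln N$, and from the second term otherwise.

\section{Related work}\label{sec:related}

Homogeneous systems are well understood. Liu~\cite{liu} showed that the optimal ``snowball'' diffusion of one chunk can be sustained for a whole stream. Luo~\cite{luo} gave an explicit schedule, in which each position of the tree is filled in turn by a set of peers whose size is the time for which the position is busy. Bonald et al.~\cite{bonald} reached the optimal delay up to an additive constant with epidemic schemes. Degree constraints are treated in~\cite{bianchi,jiang}.

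For one chunk in a heterogeneous system, the many-to-one delay is $D=\sum_{k=n_0}^{N-1}1/U_k$ \cite[Theorem 1]{mathieu}. The one-to-one problem is harder. Khuller and Kim~\cite{kk} proved that it is NP-hard and gave an approximation scheme. They also showed that serving the fastest peers first minimizes the sum of the reception times, although it need not minimize the largest one. In this paper $D$ is always the true optimum, and we use neither the greedy algorithm nor the conjectures of~\cite{mathieu}. Later work adds download constraints, for one chunk~\cite{erlebach} or for the completion time of a file~\cite{goetzmann}. It does not address the delay of each chunk of a stream.

For heterogeneous streams, Liu~\cite{liu} treats particular bandwidth distributions. Besides the bound quoted in the introduction, Mathieu proves that \eqref{eq:feasible} suffices for a finite delay when $c\le1$, and that the one-to-one delay can be linear in $N$ when the total spare bandwidth is bounded \cite[Theorems 3 and 4]{mathieu}. We know of no later improvement of his upper bound for arbitrary bandwidths.

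Our construction borrows three ideas. Sampling the peers at regularly spaced ranks, and finishing a diffusion from a group of holders, come from~\cite{mathieu}. Rotating peers through positions with different busy times comes from~\cite{luo}. Comparing two diffusions through their time-integrated numbers of copies is a weighted version of the result of~\cite{kk} on sums of reception times. All that we need of these ideas is proved below.

\section{Single chunk diffusion}\label{sec:single}

\subsection{A conservation inequality}

The next inequality is the only property of arbitrary diffusions that we need. It serves for both the upper and the lower bounds.

\begin{lemma}\label{lem:conservation}
Consider a diffusion of a chunk injected at time $0$, in which peer $i$ obtains the chunk at time $a_i$ and uploads a quantity $q_i$. For every nonincreasing function $\beta\ge0$,
\[
\sum_i\beta(a_i)\le n_0\beta(0)+\sum_i\int_0^{q_i}\beta\Bigl(a_i+\frac{\cl z}{u_i}\Bigr)\,dz .
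\]
\end{lemma}

\begin{proof}
Index the data uploaded by $i$ by $z\in(0,q_i]$, in order of emission if $c=0$ and in order of completion if $c\ge1$. The data of index $z$ cannot belong to a copy completed before time $a_i+\cl z/u_i$. Each non-initial peer $j$ owes its copy to one unit of data. That unit contributes at least $\beta(a_j)$ to the integrals.
\end{proof}

\subsection{Diffusions with short-lived senders}

In the rest of this section the time unit is chosen so that $\ub=1$. Then $U_r\ge r$ for $r\le N$. Since $N-U_r\le Nu_r$, we also have
\begin{equation}\label{eq:speed}
u_r\ge1-U_r/N\qquad(r\ge1).
\end{equation}
We set
\[
h=16(c+1),\qquad \delta=\frac1{6000h^2},\qquad m_0=\Bigl\lceil\frac{U_{n_0}}h\Bigr\rceil .
\]
Thus $n_0$, $u_1$ and $U_{n_0}$ are all at most $hm_0$.

A \emph{role} is an abstract peer with a \emph{speed} $v$ and a \emph{lifetime} $w$. It obeys the rules for a peer of bandwidth $v$, and all its uploads must fit in one time interval of length $w$. It comes with a \emph{team} of $4w$ real peers, each of bandwidth at least $v$. In Section~\ref{sec:stream}, the members of the team will play the role in turn for successive chunks.

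For positive integers $m$ and $x$, a \emph{stage from $m$ to $x$} is a diffusion of one chunk by finitely many roles with disjoint teams. It starts with $m$ copies, which it may hand to any roles. At its end, every role has received exactly one copy, no copy is partial, and at least $x$ copies are \emph{free}, meaning that their destinations are left unspecified. Unused initial copies count as free. The \emph{cost} of a stage is the number of copies it makes. Stages with disjoint teams can be concatenated, the free copies of one being the initial copies of the next. To keep teams disjoint, we split the peers $i>n_0$ into \emph{classes} $0$, $1$ and $2$ according to $i\bmod3$.

\begin{lemma}\label{lem:start}
If $x\le m_0$, there is a stage from $n_0$ to $x$ of duration at most $1/4$ and cost at most $x$, with teams in $\{1,\dots,n_0\}$.
\end{lemma}

\begin{proof}
If $U_{n_0}\le hn_0$, then $x\le n_0$ and the empty stage will do. Otherwise, for each $i\le n_0$ take a role of speed $u_i$, lifetime $1/4$ and team $\{i\}$. In time $1/4$ these roles can make at least $U_{n_0}/4-(c+1)n_0\ge U_{n_0}/h$ complete copies, hence at least $m_0$.
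\end{proof}

\subsection{Growing at the homogeneous rate}

In a homogeneous system the number of copies grows like $e^{\lambda t}$. Roles can achieve the same growth in any system, at the price of an additive constant.

\begin{lemma}\label{lem:amplify}
If $m_0\le m\le x\le\delta N$, there is a stage from $m$ to $x$ of duration at most $\frac1\lambda\ln(x/m)+h$ and cost at most $2x$, with teams in any prescribed class.
\end{lemma}

\begin{proof}
For $0<z\le x$ let $\ell(z)=1+\ln(x/z)$. The function $\ell$ decreases, $z\ell(z)$ increases up to the value $x$, and $\int_0^z\ell\le2z\ell(z)$.

\emph{Roles.} Start from $r_0=n_0$ and $W_0=0$. As long as $W_{k-1}<x$, define role $k$ by
\[
w_k=\bigl\lceil h\,\ell(\max(m,W_{k-1}))\bigr\rceil,\qquad r_k=r_{k-1}+12w_k,\qquad v_k=u_{r_k}.
\]
Give it the weight $\omega_k=\max(1,\lfloor v_k\rfloor)$ and put $W_k=W_{k-1}+\omega_k$. Its team consists of the $4w_k$ peers of the prescribed class in $(r_{k-1},r_k]$. There are at most $x$ roles, and their total weight is at least $x$.

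Let $\max(m,W_{k-1})\le z\le x$. Using $v_i\le2\omega_i$ and $w_{i+1}\le2h\ell(W_i)$, we get
\begin{align*}
U_{r_k}&\le U_{n_0}+12w_1u_1+12\sum_{i<k}w_{i+1}v_i\\
&\le hm+24h^2m\ell(m)+48h\int_0^z\ell\ \le\ 31h^2z\ell(z).
\end{align*}
By \eqref{eq:speed} and $x\le\delta N$,
\begin{equation}\label{eq:nu}
v_k\ge\nu(z):=1-\frac{z\ell(z)}{2x}\ge\frac12 .
\end{equation}
In particular $r_k\le N$, so the teams exist.

\emph{Schedule.} Put $z_0=m$ and $z_{j+1}=(1+\gamma_j)z_j$, where $\gamma_j=c$ if $c\ge1$ and $\gamma_j=1/z_j$ if $c=0$. The $z_j$ are integers. Let $J$ be the first index with $z_J\ge x$. For $0\le j<J$, round $j$ lasts $\gamma_j/\nu(z_j)$, and its senders are the roles with $W_{k-1}<z_j$. The initial copies serve the roles with $W_{k-1}<m$, of which there are at most $m$.

The senders of round $j$ have total weight at least $z_j$. By \eqref{eq:nu} they satisfy $v_k/\nu(z_j)\ge\omega_k$, so sender $k$ can deliver $\gamma_j\omega_k$ during the round. Together they can make $\gamma_jz_j=z_{j+1}-z_j$ copies. This suffices to serve the roles with $z_j\le W_{k-1}<z_{j+1}$, because the $W_k$ are distinct integers. After these rounds all roles are served. In a final round of length $2(c+1)$, role $k$ can make $\omega_k$ copies, since $v_k\ge\omega_k/2$. We use this round to make $x$ free copies. The cost is at most $2x$.

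\emph{Lifetimes and duration.} In both models, for $j<J$,
\[
\sum_{i=j}^{J-1}\gamma_i\le\frac1\lambda\ln\frac x{z_j}+c+1 .
\]
A role $k$ that first sends in round $j<J$ has $z_j\ge\max(m,W_{k-1})$. It works for a time at most $\frac2\lambda\ln(x/z_j)+4(c+1)\le h\ell(z_j)\le w_k$. A role that sends only in the final round works for $2(c+1)\le w_k$. So the lifetimes are respected.

Finally, $1/\nu(z)\le1+z\ell(z)/x$, and
\[
\sum_{j<J}\gamma_jz_j\ell(z_j)\le(c+1)\int_0^x\ell=2(c+1)x .
\]
To see the last bound, compare term $j$ with the integral over $[z_j/(1+c),z_j]$ if $c\ge1$, and over $[z_j-1,z_j]$ if $c=0$. The duration is therefore at most $\frac1\lambda\ln(x/m)+5(c+1)$.
\end{proof}

\subsection{Keeping up with the optimal diffusion}

An optimal diffusion can be much faster than the homogeneous one. We now show that roles with lifetime $O(\ln(3+D))$ can keep up with it, except for a factor $O(\ln(3+D))$ in the number of copies. From now on,
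\[
\eta=\frac1{D+h},\qquad E=h\bigl\lceil\log_2(6h/\eta)\bigr\rceil .
\]
Note that $E\ge4h$ and $\ln E\le\ln\ln(3+D)+C$.

\begin{lemma}\label{lem:track}
If $m_0\le y\le2\delta N/E$, there is a stage from $m_0$ to $y$ of duration at most $D+4h$ and cost at most $3y$, with teams in class $0$.
\end{lemma}

\begin{proof}
For $k\ge1$ let $v_k=\max(\frac12,u_{n_0+24Ek})$ and $V_k=v_1+\dots+v_k$. Let $K\le2y$ be the first index with $V_K\ge y$, and let $R=n_0+24E$. Then
\begin{equation}\label{eq:UR}
U_R\le25Ehm_0,\qquad U_{n_0+24EK}\le U_R+24EV_{K-1}\le27Ehy\le N/2 .
\end{equation}
By \eqref{eq:speed}, $v_k=u_{n_0+24Ek}$ for $k\le K$. Also $R\le U_R\le N/2$. Role $k\le K$ gets speed $v_k$ and lifetime $2E$. Its team consists of the $8E$ peers of class $0$ in $(n_0+24E(k-1),\,n_0+24Ek]$.

We study an auxiliary process with infinitely many roles, of speeds $v_1,v_2,\dots$. The first $m_0$ roles get the initial copies. Role $1$ first serves role $m_0+1$, for which we allow a time $h$. We then reset the clock and put $t_1=\dots=t_{m_0+1}=0$. From then on, roles are served in order, role $k$ at a time $t_k$, and role $k$ uploads at full speed during $[t_k,t_k+E]$. The number of roles served by time $t\ge0$ is
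\begin{equation}\label{eq:process}
m(t)=m_0+1+\Bigl\lfloor\sum_{t_k\le t}\fl{v_k\min(t-t_k,E)}\Bigr\rfloor .
\end{equation}
It is finite because the speeds are bounded. Put $V(t)=V_{m(t)}$, and $V(t)=0$ for $t<0$. Steps 1 to 4 show that $t_K\le D+h+1$. We will use that $\fl{vh}\ge vh/2$ for $v\ge1/2$.

\medskip
\emph{Step 1: exponential growth.} We claim that for all $t$,
\begin{equation}\label{eq:growth}
V(t+h)\ge2V(t),\qquad\text{and hence}\qquad\int_{-\infty}^tV\le2hV(t).
\end{equation}
This is trivial for $t<0$. Let $t\ge0$ and assume the first inequality for $t-h$. The roles served in $(t-h,t]$ then have total speed at least $V(t)/2$, and they work throughout $[t,t+h]$. As $\fl{\cdot}$ is superadditive and $V(t)\ge1/2$, we get $m(t+h)-m(t)\ge hV(t)/4-1\ge2V(t)$. Each new role has speed at least $1/2$, which proves the claim.

\medskip
\emph{Step 2: stopping at age $E$ costs less than discounting at rate $\eta$.} Define
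\[
\psi(v,b)=\int_0^{\fl{vb}}e^{-\eta\cl z/v}\,dz,\qquad\psi(0,b)=0 .
\]
This function is nondecreasing in both variables, and $\psi(v,b)\le\fl{vb}\le vb$. We claim that
\begin{equation}\label{eq:super}
m(t)\ge m_0+\sum_{t_k\le t}\psi(v_k,t-t_k).
\end{equation}
By \eqref{eq:process}, it suffices to show that the differences $\fl{v\min(b,E)}-\psi(v,b)$ have a nonnegative sum, where $v=v_k$ and $b=t-t_k$.

If $b\le E$, the difference equals $\int_0^{\fl{vb}}(1-e^{-\eta\cl z/v})\,dz\ge0$. If $h\le b\le E$, the range $v\le z\le vh/2$ alone contributes at least $7v(1-e^{-\eta})\ge2\eta v$. By \eqref{eq:growth}, the roles with $h\le b\le E$ have total speed at least $V(t-h)/2$. They therefore contribute at least $\eta V(t-h)$.

If $b>E$, the difference is at least $vE-c-vb\ge-v(b-E+2c)$. The total loss due to these roles is at most
\[
\int_{-\infty}^{t-E}V+2cV(t-E)\le3hV(t-E)\le6h\,2^{-E/h}\,V(t-h)\le\eta V(t-h).
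\]
This proves \eqref{eq:super}.

\medskip
\emph{Step 3: a weighted copy of the optimal diffusion.} Take an optimal diffusion in the real system, with reception times $a_i\le D$. Put $\theta=1/(125Eh)$. Give peer $i$ the weight $\theta_i=\theta e^{-\eta a_i}\in[\theta/e,\theta]$ and the date $b_i=a_i+h$. The peers $i\le R$ may be faster than every role. We replace them by one fictitious peer $0$, of bandwidth $u_0=1/2$, weight $\theta_0=4\theta U_R$ and date $b_0=0$. Let
\[
I=\{0\}\cup\{R+1,\dots,N\},\qquad n(t)=\sum_{i\in I,\ b_i\le t}\theta_i .
\]
By \eqref{eq:UR}, $\theta_0+\theta n_0\le5\theta U_R\le m_0$. We claim that for $t\ge0$,
\begin{equation}\label{eq:sub}
n(t)\le m_0+\sum_{i\in I,\ b_i\le t}\theta_i\,\psi(u_i,t-b_i).
\end{equation}
For $t<h$ this holds because $n(t)=\theta_0$. For $t\ge h$, apply Lemma~\ref{lem:conservation} with $\beta(a)=\theta e^{-\eta a}\mathbf 1_{a\le t-h}$. It gives
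\[
n(t)\le\theta_0+\theta n_0+\sum_{1\le i\le N,\ b_i\le t}\theta_i\,\psi(u_i,t-b_i).
\]
The terms with $i\le R$ add up to at most $\theta U_R\int_0^{t-h}e^{-\eta b}\,db$. This is at most $\theta_0\psi(\frac12,t)$, because
\[
\psi(\tfrac12,t)\ge\int_0^{(t-h)/2}e^{-2\eta(z+c)}\,dz\ge\frac14\int_0^{t-h}e^{-\eta b}\,db .
\]
So \eqref{eq:sub} holds.

Next, for every $u$, the weight of $\{i\in I:u_i\ge u\}$ is at most the number of roles of speed at least $u$. Indeed, this number is infinite if $u\le1/2$. If $u>1/2$ and the set has $p\ge1$ elements, then $u_{R+p}\ge u$, so the number is at least $1+\lfloor p/(24E)\rfloor\ge\theta p$.

Define the concave function $G_b(z)=\int_0^z\psi(v_{\lceil\zeta\rceil},b)\,d\zeta$. For every $S\subseteq I$ of weight $z$,
\begin{equation}\label{eq:domination}
\sum_{i\in S}\theta_i\,\psi(u_i,b)\le G_b(z).
\end{equation}
To see this, lay out the members of $S$ on $(0,z]$ by decreasing bandwidth, with an interval of length $\theta_i$ for $i$. By the previous paragraph, $v_{\lceil\zeta\rceil}\ge u_i$ on the interval of $i$.

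\medskip
\emph{Step 4: comparison.} Let $\Delta(t)=\int_0^t(n-m)$. Integrate \eqref{eq:sub} and \eqref{eq:super} over $[0,t]$, take the age $b$ as the variable of integration, and use \eqref{eq:domination}. We obtain
\[
\Delta(t)\le\int_0^t\bigl[G_b(n(t-b))-G_b(m(t-b))\bigr]\,db\le\int_0^tg(b)\,(n-m)(t-b)\,db,
\]
where $g(b)=\psi(v_{m(t-b)},b)$ is the left derivative of $G_b$ at $m(t-b)$. As $b$ grows, $m(t-b)$ does not increase, so $v_{m(t-b)}$ does not decrease. Hence $g$ is nondecreasing, and $0\le g(b)\le v_1b$. By Fubini's theorem,
\[
\Delta(t)\le\int_0^t\Delta(t-b)\,dg(b).
\]
Suppose that $\Delta\le0$ on $[0,\tau]$, which is true for $\tau=0$. For $t\in[\tau,\tau+1/(2v_1)]$, only the values $b<t-\tau$ can contribute positively, and they have $dg$-measure at most $1/2$. So the maximum of $\max(\Delta,0)$ on this interval is at most half of itself, and it vanishes. By induction, $\Delta\le0$ everywhere.

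For $t\ge D+h$ we have $n(t)\ge\theta(N-R)/e\ge\theta N/6$. At $t=D+h+1$, using $m\le2V$ and \eqref{eq:growth},
\[
\frac{\theta N}6\le\int_0^tn\le\int_0^tm\le4hV(t).
\]
Hence $V(t)\ge2\delta N/E\ge y$, that is, $t_K\le D+h+1$.

\medskip
\emph{Step 5: the stage.} Keep only the transmissions to roles $1,\dots,K$. They end by time $t_K$, and their senders are among these roles. By \eqref{eq:growth}, $V(t_K-2h)\le V(t_K-h)/2\le V_K/2$. So the roles $k\le K$ with $t_k>t_K-2h$ have total speed at least $y/2$. During $[t_K,t_K+h]$ they can deliver $hy/4\ge y$, and we let them make $y$ free copies. Each role works within an interval of length $E+h\le2E$. The cost is at most $K+y\le3y$, and the duration is $t_K+2h\le D+4h$.
\end{proof}

\begin{theorem}\label{thm:stage}
Let $\ub=1$. For every positive integer $x\le\delta N$, there is a stage from $n_0$ to $x$ of duration at most $B+C$ and cost at most $6x$, whose teams avoid class $2$.
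\end{theorem}

\begin{proof}
If $x\le m_0$, use Lemma~\ref{lem:start}. Otherwise, go from $n_0$ to $m_0$ by Lemma~\ref{lem:start}, and from $m_0$ to $x$ by Lemma~\ref{lem:amplify} in class $1$. This takes a time at most $\frac1\lambda\ln(x/m_0)+C$. Since $x/m_0\le N/n_0$, we obtain the second term of \eqref{eq:B}. If $x/m_0\le E$, we obtain the first term as well.

If $x/m_0>E$, let $y=\lceil x/E\rceil$, so that $m_0\le y\le2x/E$. Go from $n_0$ to $m_0$, then to $y$ by Lemma~\ref{lem:track}, then to $x$ by Lemma~\ref{lem:amplify} in class $1$. The duration is at most $D+\frac1\lambda\ln E+C$, which gives the first term. We keep the faster of the two constructions.
\end{proof}

\section{Stream of chunks diffusion}\label{sec:stream}

\subsection{When heterogeneity is a curse}

The systems of \cite[Theorem 4]{mathieu} are slow because they have almost no spare bandwidth and must use very slow peers. The obstruction below is of another kind. It holds in all the models, and no fixed overprovisioning factor removes it.

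\begin{theorem}\label{thm:lower}
For all $c\ge0$ and $\rho\ge1$ there is a constant $C'$ such that, for every $N\ge C'$, some system of $N$ peers with $n_0=1$ and $\ub=\rho s$ satisfies
\[
\ub\,(\tD-D)\ge\frac1\lambda\ln\ln\ln N-C' .
\]
\end{theorem}

The proof is a duality argument. We give each copy a value that decreases with time, and we call \emph{profit} of a peer the value it produces minus the value of the copy it received. The next lemma bounds the profit per unit uploaded. Its factor $1/\ln\xi$ reflects the fact that a peer must upload a quantity of order $\ln\xi$ before it makes any profit worth counting.

\begin{lemma}\label{lem:profit}
Write $Z=\lambda\cl z$. For all $\xi\ge C$, $M\ge0$ and $q\ge0$,
\[
\int_0^qe^{-\sqrt{M^2+2\xi Z}}\,dz-e^{-M}\le C\,\frac{q\,e^{-\xi}}{\xi\ln\xi}.
\]
\end{lemma}

\begin{proof}
Let $f=\sqrt{M^2+2\xi Z}-M$ and $J(M,q)=\int_0^qe^{-f}dz$. The left side equals $e^{-M}(J(M,q)-1)$, and $J$ is nondecreasing in both variables.

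Suppose first that $\kappa=\xi/M$ lies in $[\frac12,2]$. We have $\kappa Z=f+f^2/(2M)$. As $2M\ge1$, it follows that
\begin{equation}\label{eq:f}
\sqrt{\lambda z/2}-1\le f\le2(z+c),\qquad e^{-f}\le e^{-\kappa Z}+\frac{f^2e^{-f}}{2M}.
\end{equation}
The lower bound on $f$ gives $\int_0^\infty f^2e^{-f}dz\le C$. The integral $\int_0^\infty e^{-\kappa Z}dz$ equals $1/\kappa$ if $c=0$ and $c/((1+c)^\kappa-1)$ if $c\ge1$. As a function of $1/\kappa\in[\frac12,2]$, it takes the value $1$ at $1$, and its derivative lies between two positive constants. So there is a constant $d_0=d_0(c)>0$ such that, for large $\xi$,
\[
J(\xi-d_0,\infty)\le1,\qquad J(\xi+d,\infty)\le1+\frac{C(1+|d|)}\xi\quad\text{for }|d|\le\xi/2 .
\]

Now write $M=\xi+d$. If $d\le-d_0$, the left side of the lemma is at most $0$. If $d\ge2\ln\xi$, it is at most $qe^{-M}\le qe^{-\xi}/\xi^2$. Let $-d_0<d<2\ln\xi$. If $q\le\frac14\ln\xi$, then \eqref{eq:f} gives
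\[
J(M,q)\le J(M,\infty)-\int_q^\infty e^{-2(z+c)}dz\le1+\frac{C\ln\xi}\xi-\frac{e^{-2c}}{2\sqrt\xi}\le1
\]
for large $\xi$. If $q>\frac14\ln\xi$, the left side is at most $C(1+|d|)e^{-d}e^{-\xi}/\xi\le Ce^{-\xi}/\xi$, and $1<4q/\ln\xi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Define $L$ by $N=e^L\ln L$. For real $r\in[1,N]$, define $\xi(r)>0$ by
\[
r=\Bigl(\frac{\xi(r)}L\Bigr)^2e^{\xi(r)}\ln L .
\]
Then $\xi$ increases, $\xi(N)=L$, and $\xi(1)\ge\ln L$ for large $N$. Put $\xi_i=\xi(i)$ and $u_i=L/\xi_i\ge1$. Thus $\ub\ge1$ and $s=\ub/\rho\ge1/\rho$.

\emph{The single-chunk delay.} Since $dr/r=(1+2/\xi)\,d\xi$,
\[
\int_1^N\frac{\xi(r)}L\,\frac{dr}r\le\frac L2+2 .
\]
If $c=0$, then $D\le\sum_{k<N}\xi_k/(Lk)\le L/2+3$, because $1/k\le\ln(1+1/k)+1/(2k^2)$. If $c\ge1$, proceed in rounds $j=0,1,\dots$, where in round $j$ each of the $r=(1+c)^j$ best peers serves $c$ of the next best. This round lasts $c\,\xi(r)/L$. Except for the last round, which lasts at most $c$, this is at most $1/\lambda$ times the part of the integral over $[r,(1+c)r]$. In all cases,
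\begin{equation}\label{eq:Dupper}
D\le\frac L{2\lambda}+C .
\end{equation}

\emph{The stream delay.} Take a scheme of delay $T$, and discard all uploads that do not contribute to the first copy of a chunk at a peer. Let $q_{ij}$ be the quantity of chunk $j$ uploaded by peer $i$. For every $P$ we have $\sum_{j<P}q_{ij}\le u_i(P/s+T)$. Hence
\begin{equation}\label{eq:average}
\limsup_{P\to\infty}\frac1P\sum_{j<P}(q_{ij}+1)\le(\rho+1)u_i .
\end{equation}

Consider chunk $j$ alone, with time measured from its injection. Extend its diffusion by letting each peer, at time $T$, send one more copy to its own dummy receiver of bandwidth $0$. These $N$ copies arrive by time $T+c+1$. Apply Lemma~\ref{lem:conservation} with $\beta(t)=e^{-\sqrt{2\lambda Lt}}$. With $M=\sqrt{2\lambda La_i}$ we have $\beta(a_i)=e^{-M}$ and $\beta(a_i+\cl z/u_i)=e^{-\sqrt{M^2+2\xi_iZ}}$. Lemma~\ref{lem:profit} therefore gives
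\[
N\beta(T+c+1)\le1+C\sum_{i=1}^N\frac{(q_{ij}+1)\,e^{-\xi_i}}{\xi_i\ln\xi_i}.
\]
Averaging over $j$ and using \eqref{eq:average},
\[
N\beta(T+c+1)\le1+C(\rho+1)\sum_{i=1}^N\frac{L\,e^{-\xi_i}}{\xi_i^2\ln\xi_i}.
\]
At most $((k+1)/L)^2e^{k+1}\ln L$ peers have $k\le\xi_i<k+1$. So the last sum is at most
\[
4e\,\frac{\ln L}L\sum_{2\le k\le L}\frac1{\ln k}=O(1).
\]
Since $\ln N=L+\ln\ln L$, taking logarithms yields $\sqrt{2\lambda L(T+c+1)}\ge L+\ln\ln L-O(1)$. Here and below the constants depend on $c$ and $\rho$. Squaring gives
\[
T\ge\frac L{2\lambda}+\frac{\ln\ln L}\lambda-O(1).
\]
We conclude by \eqref{eq:Dupper}, $\ln\ln L=\ln\ln\ln N-o(1)$ and $\ub\ge1$.
\end{proof}

\subsection{When heterogeneity is a blessing}

We now turn stages into streaming schemes. In the proofs we again take $\ub=1$. We fix
\[
F=3/\delta,\qquad x=\lceil N/F\rceil+F,
\]
and we assume $N\ge F^2$, so that $x\le\delta N$. The stages bring each chunk to $x$ peers of our choice. These peers then finish its diffusion with the bandwidth that the stages leave unused.

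If $n_0\ge x$, we use the empty stage, of cost $0$. Otherwise $n_0\le N/2$, so \eqref{eq:feasible} gives $s\le2$, and any cost $Q\le8x$ satisfies $Q\le(N-n_0)/2$. In that case each chunk runs the same stages from its injection time on. For chunk $j$, a role of lifetime $w$ is played by member number $j\bmod4w$ of its team. Two turns of the same peer are $4w/s\ge2w$ apart. They do not overlap, even if a stage is slowed down by a factor of $2$.

If $c=0$, the player simply uploads at the rate of its role. If $c\ge1$, each transmission of the role \emph{reserves} its time interval on the corresponding connection of the player. We cut the time axis of each connection of peer $i$ into consecutive \emph{slots} of length $c/u_i$, and we run each stage in one of two modes.
\begin{itemize}
\item In \emph{exact} mode, a transmission starts at the beginning of its reserved interval. It overlaps at most two slots.
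\item In \emph{aligned} mode, all times of the stage are doubled. A reserved interval then has length at least $2c/u_i$, so it contains a whole slot, and the transmission uses that slot.
\end{itemize}
Exact mode saves time, while aligned mode wastes no bandwidth.

\begin{lemma}\label{lem:finish}
Assume $(N-n_0)s\ge N/4$. Suppose that every chunk runs, as above and within time $T$ of its injection, a sequence of stages from $n_0$ to $x$ of total cost $Q\le(N-n_0)/2$. Let $Q'$ be the cost of the stages run in exact mode, with $Q'=0$ if $c=0$. If $u_k>0$ and $U_k\ge(N-n_0+Q')s$, then
\[
\tD\le T+c/u_k+C .
\]
\end{lemma}

\begin{proof}
Each chunk needs $d=N-n_0-Q$ further copies, and $sd\ge N/8$. We call \emph{supply} the capacity of peers $1,\dots,k$ left by the stages. If $c=0$, it is the unused bandwidth integrated over time. If $c\ge1$, it consists of the slots that no transmission overlaps, each dated by its start. The supply does not depend on the destinations of the free copies.

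\emph{There is enough supply.} We claim that for $0\le a<b$ the supply in $[a,b)$ is at least
\begin{equation}\label{eq:supply}
sd\,(b-a)-hN .
\end{equation}
The pattern of the stages recurs every $1/s$. If $c=0$, they thus use at most $Q(s(b-a)+1)$ in $[a,b)$, and \eqref{eq:supply} follows.

If $c\ge1$, at least $U_k(b-a)-cN$ slots of peers $1,\dots,k$ start in $[a,b)$. The transmissions whose reserved interval starts in $[a,b)$ overlap at most $(Q+Q')(s(b-a)+1)$ of them. The other transmissions overlap at most three per connection: two for the reserved interval that contains $a$, and the last slot for those starting at or after $b$. Since $U_k-(Q+Q')s\ge sd$ and $Q+Q'\le N$, we again get \eqref{eq:supply}.

\emph{Sharing the supply between frames.} For $p\ge0$, frame $p$ consists of the chunks $pF,\dots,pF+F-1$. Their stages are over at time $\tau_p=T+(p+1)F/s$. Taking the frames in order, give frame $p$ the earliest $Fd$ units of supply that are dated $\tau_p$ or later and are still available.

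Let $p'\le p$ be the last index such that no frame before $p'$ took supply dated $\tau_{p'}$ or later. Then frames $p',\dots,p$ together take the first $(p-p'+1)Fd$ units from $\tau_{p'}$ on. By \eqref{eq:supply}, all these units are dated no later than
\[
\tau_{p'}+\frac{(p-p'+1)F}s+\frac{hN}{sd}\le\tau_p+\frac Fs+8h .
\]
The corresponding uploads end at most $c/u_k$ later. As $s\ge1/4$, this is within $T+8F+8h+c/u_k$ of the injection of any chunk of frame $p$.

\emph{Sharing the supply within a frame.} List the $N$ peers by decreasing contribution to the supply of the frame, and let $\sigma_1\ge\dots\ge\sigma_N$ be these contributions. Their sum is $Fd$. For $1\le g\le F$, devote the peers in positions $F+g,2F+g,\dots$ to the $g$-th chunk of the frame. Each $\sigma_{jF+g}$ is at most the average of $\sigma_{(j-1)F+1},\dots,\sigma_{jF}$, so the chunk gets at most $d$ units. Split the supply of the first $F$ peers so that every chunk gets exactly $d$ units. All amounts are integers if $c\ge1$.

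Each chunk is thus assigned a set of at most $x$ senders. Those that play a role for this chunk receive it during the stages. We send free copies to the others, and the remaining free copies to arbitrary further peers. At time $\tau_p$ the chunk has $n_0+Q$ distinct holders, including all its senders. Its $d$ units of supply then serve the $d$ peers that lack it.
\end{proof}

The assumption $(N-n_0)s\ge N/4$ is harmless. If it fails, we use a scheme for the higher rate $s'=N/(4(N-n_0))\ge1/4$, and treat each chunk as if it were injected at the next multiple of $1/s'$. This adds at most $4$ to the delay. We call this \emph{raising the rate}.

\begin{theorem}\label{thm:many}
There is an absolute constant $C$ such that, in the $(\infty/1)$ model with $N\ge C$ peers, every feasible stream satisfies
\[
\tD\le B+\frac C\ub=\min\Bigl\{D+\frac{\ln\ln(3+\ub D)}\ub,\ \frac{\ln(N/n_0)}\ub\Bigr\}+\frac C\ub .
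\]
\end{theorem}

\begin{proof}
Raise the rate if needed, which preserves \eqref{eq:feasible}. Run the stage of Theorem~\ref{thm:stage}, or the empty stage if $n_0\ge x$. Apply Lemma~\ref{lem:finish} with $k$ the last peer of positive bandwidth.
\end{proof}

\paragraph*{Remark} Some lower bound on $N$ is necessary. The two-peer example of~\cite{mathieu}, with bandwidths $1-\epsilon$ and $\epsilon$ and $n_0=s=1$, has $D\le2$ and $\tD\ge1/\epsilon$.

\subsubsection{\texorpdfstring{Extension to the $(1/c)$ model}{Extension to the (1/c) model}}

When $c\ge1$, the bound involves the slowest peer that we agree to use, and the spare bandwidth that this choice leaves.

\begin{theorem}\label{thm:mono}
For each $c\ge1$ there is a constant $C$ with the following property. Consider a $(1/c)$ system with $N\ge C$ peers, and any index $k$ such that $u_k>0$ and
\[
\varepsilon:=\frac{U_k-(N-n_0)s}{U_N}\ge0 .
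\]
Then, with the convention $\ln(1/0)=\infty$,
\[
\tD\le B+\frac c{u_k}+\min\Bigl\{B,\ \frac{2\ln(1/\varepsilon)}{\lambda\ub}\Bigr\}+\frac C\ub .
\]
\end{theorem}

\begin{proof}
Increase $k$ if necessary to include all peers of bandwidth at least $1/2$. This adds at most $2c$ to $c/u_k$, does not decrease $\varepsilon$, and ensures $U_k\ge N/2$. If we then have to raise the rate, the new $\varepsilon$ is at least $1/4$, and the minimum in the bound is at most $C$. So we may assume $(N-n_0)s\ge N/4$. If $n_0\ge x$, we apply Lemma~\ref{lem:finish} to the empty stage. Let $n_0<x$, so that $s\le2$.

A first scheme runs the stage of Theorem~\ref{thm:stage} in aligned mode. Then $Q'=0$ and $T\le2B+C$. Lemma~\ref{lem:finish} gives the bound with the first term of the minimum.

For the second term, let $\varepsilon>0$ and $x'=\min(x,\lfloor\varepsilon N/12\rfloor)$. There are three cases.
\begin{itemize}
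\item If $m_0\le x'$, go from $n_0$ to $x'$ by Theorem~\ref{thm:stage} in exact mode. Then go from $m=x'$ to $x$ by Lemma~\ref{lem:amplify}, in class $2$ and in aligned mode. Here $Q'\le6x'\le\varepsilon N/2$ and $m\ge\min(x,\varepsilon N/24)\ge\varepsilon x$.
\item If $x'<m_0<x$, go from $n_0$ to $m=m_0$ by Lemma~\ref{lem:start} and then to $x$ by Lemma~\ref{lem:amplify}, both in aligned mode. Here $m>\varepsilon N/12\ge\varepsilon x$.
\item Otherwise $m_0\ge x$, and we use Lemma~\ref{lem:start} alone, in aligned mode.
\end{itemize}
In every case $Q\le8x$, $sQ'\le\varepsilon N$ and $T\le B+\frac2\lambda\ln(1/\varepsilon)+C$. Lemma~\ref{lem:finish} completes the proof.
\end{proof}

\begin{corollary}\label{cor:mono}
Consider a feasible stream in a $(1/c)$ system with $N\ge C$ peers.
\begin{enumerate}
\item If $\ub>s$, then $\tD\le B+C/(\ub-s)$.
\item Let $k_*$ be the first index with $U_{k_*}\ge(N-n_0)s$, and let $u_*=u_{k_*}$. Then
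\[
\max\{D,\ c/u_*\}\le\tD\le2B+c/u_*+C/\ub .
\]
In particular, $\tD=\Theta(D+1/u_*)$ if $n_0\le N/2$, with constants depending only on $c$.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first item, let $k$ be the last peer with $u_k\ge(\ub-s)/2$. Then $U_k\ge N(\ub+s)/2$, so $\varepsilon\ge(\ub-s)/(2\ub)$. Apply Theorem~\ref{thm:mono} with $\ln(1/\varepsilon)\le1/\varepsilon$.

For the second item, the upper bound is Theorem~\ref{thm:mono} with $k=k_*$. The lower bound is the argument of \cite[Theorem 4]{mathieu}. The peers before $k_*$ cannot sustain the rate, so some peer gets its first copy of some chunk from a peer $i\ge k_*$. That transmission lasts at least $c/u_*$. Finally, if $n_0\le N/2$ then $D\ge(N-n_0)/U_N\ge1/(2\ub)$, so $B+1/\ub\le CD$.
\end{proof}

\paragraph*{Remark} The order $1/(\ub-s)$ in the first item cannot be improved as $s$ approaches $\ub$. Following~\cite{mathieu}, take $n_0=1$ and $u_1=(N-2)s$, and let the other peers share the remaining bandwidth equally. Then $D\le C/s$, while $u_*$ tends to $\ub-s$ as $N$ grows.

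\subsection{The worst-case cost of streaming}

\begin{corollary}\label{cor:gap}
Fix $c\ge0$ and $\rho$, with $\rho\ge1$ if $c=0$ and $\rho>1$ if $c\ge1$. As $N\to\infty$, the supremum of $\ub\,(\tD-D)$ over all systems of $N$ peers with $\ub=\rho s$ is
\[
\frac1\lambda\ln\ln\ln N+O(1).
\]
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. The upper bound follows from \eqref{eq:Blll}, together with Theorem~\ref{thm:many} if $c=0$ and Corollary~\ref{cor:mono} if $c\ge1$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

In large many-to-one systems, and in large one-to-$c$ systems with a fixed overprovisioning factor, a stream keeps almost all the benefit that heterogeneity brings to a single chunk. In units of $1/\ub$, the competition between chunks costs at most $\frac1\lambda\ln\ln\ln N+O(1)$, and graded bandwidths force that cost. Compared with the equivalent homogeneous system, the loss is at most a constant.

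Our schemes are centralized and our constants are large, so the results describe what is achievable and are not a practical protocol. We also leave one case unsettled. For one-to-$c$ systems with no spare bandwidth, we determine the delay only within a constant factor, and we do not know whether the factor $2$ in Corollary~\ref{cor:mono} can be replaced by $1+o(1)$.

\begin{thebibliography}{9}

\bibitem{bianchi}
G.~Bianchi, N.~Blefari Melazzi, L.~Bracciale, F.~Lo Piccolo, and S.~Salsano.
Fundamental delay bounds in peer-to-peer chunk-based real-time streaming systems.
arXiv:0902.1394, 2009.

\bibitem{bonald}
T.~Bonald, L.~Massouli\'e, F.~Mathieu, D.~Perino, and A.~Twigg.
Epidemic live streaming: optimal performance trade-offs.
In \emph{Proc. ACM SIGMETRICS}, 2008.

\bibitem{erlebach}
T.~Erlebach, N.~Garg, S.~Gupta, and A.~Trehan.
Approximating optimal broadcast of files in a hose-model network.
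In \emph{Proc. FSTTCS}, LIPIcs 360, article 30, 2025.

\bibitem{goetzmann}
K.-S. Goetzmann, T.~Harks, and M.~Klimm.
Broadcasting a file in a communication network.
\emph{Journal of Scheduling}, 2020. doi:10.1007/s10951-020-00643-w.

\bibitem{jiang}
J.~W. Jiang, S.~Zhang, M.~Chen, and M.~Chiang.
Minimizing streaming delay in homogeneous peer-to-peer networks.
In \emph{Proc. IEEE ISIT}, 2010.

\bibitem{kk}
S.~Khuller and Y.-A. Kim.
Broadcasting in heterogeneous networks.
\emph{Algorithmica}, 48:1--21, 2007.

\bibitem{liu}
Y.~Liu.
On the minimum delay peer-to-peer video streaming: how realtime can it be?
In \emph{Proc. ACM Multimedia}, 2007.

\bibitem{luo}
J.~Luo.
SNAP: SNowbAll multi-tree Pushing for peer-to-peer media streaming.
arXiv:1009.2282, 2010.

\bibitem{mathieu}
F.~Mathieu.
Heterogeneity in distributed live streaming: blessing or curse?
Research Report RR-OL-2009-09-001, Orange Labs, arXiv:0909.1792, 2009.

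\end{thebibliography}

\end{document}
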